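# Optimal test error of first-order training with random linear features: a logarithmic barrier at the triple point

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression with random linear features has three phases, selected by which is smallest of the numbers of input features, hidden features, and data points. Rocks and Mehta computed its test error and traced each phase transition to a closing gap in the spectrum of the Hessian. Here, we determine how far the test error can be lowered by any algorithm that knows the labels and accesses the hidden feature matrix $Z$ only through matrix-vector products. We assume Gaussian inputs and weights and a linear teacher, and we take the thermodynamic limit at a fixed number of products. We find the exact minimal test error after $t$ products with $Z^T$, over all adaptive, nonlinear, and randomized algorithms. With label noise and away from the triple point where the phases meet, this error converges geometrically in $t$, except at the minimal-bias transition, where it converges as $1/t$. At the triple point without noise, the exact fit has zero test error, yet the best algorithm has error $(\pi/\sqrt3+o(1))/\log t$. An algorithm with separate access to the two factors of $Z$ achieves less than $2/t$ with the same arithmetic. We also obtain the logarithmic law, with its exact constant, for square Gaussian linear networks of every depth.

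## I. Introduction

Solvable models have shaped much of our understanding of double descent [1, 2]. One of the simplest is regression with random linear features, in which $N_f$ inputs are mapped to $N_p$ hidden features by a fixed random matrix and a readout is fit to $M$ data points. Rocks and Mehta [3] found that this model has three phase transitions. Two of them form the interpolation boundary, where the ridge-less test error diverges. The third is the minimal-bias transition at $N_p=N_f<M$. The spectral gap of the Hessian closes at all three, but at the third the test error stays finite. The three lines meet at $N_f=N_p=M$, which we call the triple point.

These results describe the exact minimizer of the training loss. In practice, the readout is found by an iterative method, which can stop early, combine its iterates, and adapt to what it has seen. This raises two questions. How much can such a method improve on the test error of Ref. [3]? Which transitions remain visible to the best one?

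Earlier work answers related questions. The test error of particular dynamics, such as gradient flow, is known in several random models [2, 4]. Average-case analysis finds optimal methods for spectral functions of the Hessian, such as the training error, and gives power laws when the gap closes [5, 6]. There are also lower bounds on the number of products needed to solve linear algebra problems [7, 8]. For estimation error, Ref. [9] gives sharp bounds for first-order methods on designs with independent entries, and Ref. [10] studies orthogonally invariant designs with an independent signal. None of these determines the optimal test error here, because the labels and the test metric are both correlated with the hidden features through a matrix that the algorithm never sees.

Our proofs build on three earlier ideas. The reduction of adaptive algorithms to Krylov spaces is adapted from Ref. [8]. Our cavity step is a polynomial form of leave-one-out cross-validation, closely related to the risk estimators of Refs. [11, 12]. Our formula for the label-weighted spectrum is of the type found by Ledoit and Péché [13]. To our knowledge, the resulting optimum over all algorithms and its behavior at the transitions are new.

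### Summary of Major Results

All results concern a linear teacher and Gaussian data, with the thermodynamic limit taken before the number of products grows.

- We find the exact minimal test error of first-order algorithms at every point of the phase diagram, every noise level, and every number $t$ of products with $Z^T$ (Theorem 1).
- We classify its convergence in $t$ away from the triple point. With label noise, the minimal-bias transition is the only place where convergence is slower than geometric (Theorem 2).
- At the noiseless triple point, reaching test error $\epsilon$ takes $\exp[(\pi/\sqrt3+o(1))/\epsilon]$ products. We extend this law to weak noise and to every depth (Theorem 3).
- At the same point, $O(1/\epsilon)$ products suffice if the data matrix and the random layer can be applied separately (Proposition 4).

## II. Theoretical Setup

We use the model of Ref. [3], in units where $\sigma_X=\sigma_W=\sigma_\beta=1$.

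### A. Data Distribution (Teacher Model)

The $M\times N_f$ data matrix $X$ has independent $\mathcal N(0,1/N_f)$ entries. The labels are
$$y=X\beta+\varepsilon,\qquad \beta\sim\mathcal N(0,I),\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),$$
with $X$, $\beta$, and $\varepsilon$ independent. In the thermodynamic limit, $M\to\infty$ while $N_f/M\to\alpha_f$ and $N_p/M\to\alpha_p$, both positive and finite.

### B. Model Architectures (Student Models)

The student predicts $\mathbf x^TW\hat w$ on input $\mathbf x$. The $N_f\times N_p$ matrix $W$ is independent of the data and has independent $\mathcal N(0,1/N_p)$ entries. We write $Z=XW$ and $K=ZZ^T$. The matrix $K$ has the same nonzero eigenvalues as the Hessian $Z^TZ$.

We also consider the *square model of depth* $D\ge2$. Here $N_f=N_p=M$, and $W$ is a product of $D-1$ independent matrices of the above kind. The case $D=2$ is the triple point.

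### C. Fitting Procedure

A *first-order algorithm* is given $y$, the dimensions, $\sigma$, and an independent random seed. It makes at most $T$ queries, each either a forward product $w\mapsto Zw$ or a backward product $r\mapsto Z^Tr$. It then outputs $\hat w$. Each query and the output may be any measurable function of the information received so far.

We measure cost by the number $t$ of backward products allowed. The total $T$ is arbitrary but does not grow with $M$.

A gradient of the ridge loss costs one product of each kind, and a loss evaluation costs one forward product. The class therefore includes full-batch gradient descent, momentum, conjugate gradients, L-BFGS, and Adam, with boundedly many line-search steps. It does not allow separate access to $X$ or $W$.

### D. Model Evaluation

The mean squared error on a fresh data point is
$$\mathcal E(\hat w)=\sigma^2+\frac1{N_f}\|\beta-W\hat w\|^2 .$$

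### E. Spectral Measures

Let $\mu$ be the limiting eigenvalue distribution of $K$, with moments $\mu_j$, and let
$$\chi(\lambda)=\int\frac{\lambda}{x+\lambda}\,d\mu(x).$$
The measure $\mu$ has compact support, and it is known [14] that
$$\alpha_f\alpha_p\lambda(1-\chi)=\chi(\chi+\alpha_f-1)(\chi+\alpha_p-1).\tag{1}$$
This is the cubic equation for the susceptibility $\chi$ in Ref. [3]. For the square model of depth $D$, it becomes [14]
$$\lambda(1-\chi)=\chi^{D+1}.\tag{2}$$

We also need the spectrum weighted by the labels. This is the measure $\rho$ with moments $\rho_j=\lim \mathrm E[y^TK^jy]/M$. We show in Appendix A that these limits exist and that
$$\int\frac{\lambda}{x+\lambda}\,d\rho(x)=\Big(\sigma^2+1-\frac1{\alpha_f}\Big)\chi+\frac{\chi^2}{\alpha_f}.\tag{3}$$

## III. Analytic Expressions

For $t\ge0$, define the following minimum over real polynomials:
$$e_t=\min\Big\{\int S^2\,d\rho\;:\;\deg S\le t,\ \int S\,d\mu=1\Big\}.\tag{4}$$

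**Theorem 1.** *Consider either model of Sec. II B, and fix $\sigma\ge0$, $t$, and $T$.*

*(i) For every sequence of first-order algorithms with at most $t$ backward products and every $\epsilon>0$,*
$$\Pr[\mathcal E(\hat w)<e_t-\epsilon]\to0$$
*in the thermodynamic limit. In particular, $\liminf \mathrm E[\mathcal E(\hat w)]\ge e_t$.*

*(ii) Let $S=\sum_js_jx^j$ attain the minimum in Eq. (4), and put $r_i=\sum_{j\ge i}s_j\mu_{j-i}$. Then*
$$\hat w=-\sum_{i=1}^tr_i\,(Z^TZ)^{i-1}Z^Ty$$
*can be computed from $t$ gradient evaluations, and $\mathcal E(\hat w)\to e_t$ in mean square.*

The familiar formula for the optimal *training* error of a polynomial method [5] is Eq. (4) with the constraint $S(0)=1$. For the test error, the value at the origin is replaced by the average over the spectrum.

The sequence $e_t$ decreases to a limit $e_\infty$, which is explicit for the model of Ref. [3]. Let $c_1\le c_2\le c_3$ be the numbers $1,\alpha_f,\alpha_p$ in increasing order. For $x\ge0$, let $\eta(x)\ge c_3$ solve
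$$(\eta-1)(\eta-\alpha_f)(\eta-\alpha_p)=\alpha_f\alpha_p\,x\,\eta,$$
and put
$$h(x)=\sigma^2+\frac{\eta(x)-\alpha_p}{\alpha_f}.\tag{5}$$
We show in Appendix B that $d\rho=h\,d\mu$ on $x>0$, and that
$$\frac1{e_\infty}=\frac{1-c_1}{\sigma^2+1-c_1/\alpha_f}+\int_{x>0}\frac{d\mu(x)}{h(x)}.\tag{6}$$
The first term is absent when $c_1=1$, and the right side may be infinite.

In both underparameterized phases, the first term is exactly the reciprocal of the ridge-less test error of Ref. [3]. The integral therefore measures the full improvement available to first-order algorithms in those phases.

## IV. Phase Transitions and Convergence Rates

We write $a_t\asymp b_t$ when the ratio stays between two positive constants as $t\to\infty$.

**Theorem 2.** *Fix $\sigma\ge0$ and $(\alpha_f,\alpha_p)\ne(1,1)$. Then $e_t-e_\infty\asymp1/t$ in the following two cases:*

*(a) $\alpha_f=\alpha_p<1$;*

*(b) $\alpha_f=1<\alpha_p$ and $\sigma=0$.*

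*In all other cases, $e_t-e_\infty\le Ce^{-ct}$ for some $c,C>0$.*

With label noise, the transitions thus exchange roles. On the interpolation boundary away from the triple point, the ridge-less error diverges, but the best algorithm converges geometrically. At the minimal-bias transition, the ridge-less error is finite, but every algorithm slows down.

The reason is visible in Eq. (4). The ideal choice of $S$ is proportional to $d\mu/d\rho$. With noise, this function is analytic at the spectral edge on the interpolation boundary. At the minimal-bias transition, it jumps between the zero eigenvalues and the continuous spectrum that touches them.

The triple point is far more singular.

**Theorem 3.** *For the square model of fixed depth $D\ge2$, put $\delta=\max\{t^{-2},\sigma^{2(D+1)}\}$. As $\delta\to0$,*
$$e_t=\frac{2\pi\cot\frac{\pi}{D+1}+o(1)}{\log(1/\delta)}.$$
*In particular, at the noiseless triple point,*
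$$e_t=\frac{\pi/\sqrt3+o(1)}{\log t}.\tag{7}$$

At the noiseless triple point, $\mu$ has moments $1,1,3,12,\dots$ and $\rho$ has moments $1,2,7,30,143,728,3876,\dots$. The first optimal errors are
$$e_0=1,\qquad e_1=\tfrac34,\qquad e_2=\tfrac{13}{20},\qquad e_3=\tfrac{323}{545}.$$

Near zero, the densities of $\mu$ and $\rho$ scale as $x^{-2/3}$ and $x^{-1/3}$. Every decade of eigenvalues therefore contributes equally to $\int(d\mu/d\rho)\,d\mu$. A polynomial of degree $t$ resolves eigenvalues only down to $t^{-2}$, which produces the logarithm.

## V. Comparison to Other Fitting Procedures

We now stay at the noiseless triple point. The problem is statistically trivial, since $\hat w=Z^{-1}y$ gives $W\hat w=\beta$ and zero test error. Fitting the training data approximately is also easy. The limiting training error of conjugate gradients is $\asymp t^{-4/3}$ (Appendix C 3).

Ridge regression does not reach zero test error if the thermodynamic limit is taken first. The generalized cross-validation formula for its error is $\int S^2d\rho$ with $S=\lambda/[\chi(x+\lambda)]$. By Eqs. (2) and (3), this equals $1/(3-2\chi)$, which tends to $1/3$ as $\lambda\to0$.

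The barrier disappears when the two factors of $Z$ can be used separately.

**Proposition 4.** *At the noiseless triple point, there is an algorithm that applies each of $X$, $X^T$, $W$, and $W^T$ at most $t$ times and has limiting expected test error*
$$\frac{2t+1}{(t+1)^2}.$$
*Its first stage alone solves ordinary regression on $X$ with limiting expected error $1/(t+1)$.*

This algorithm uses no more matrix multiplications than $t$ gradient evaluations through the two layers. It reaches error $\epsilon$ with $t=O(1/\epsilon)$, whereas Eq. (7) requires $t=\exp[(\pi/\sqrt3+o(1))/\epsilon]$. Treating a single invertible random layer as part of a black-box feature map thus has an exponential cost.

## VI. Conclusions

We have found the least test error that first-order training can achieve in the random linear features model. A closing Hessian gap does not by itself determine how quickly a model can generalize. That is decided by the ratio of two spectral measures, and the outcome ranges from geometric to logarithmic convergence.

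Our lower bound has three restrictions. It takes $M\to\infty$ at a fixed number of products, so it does not cover single-sample methods that make order $M$ updates. It assumes black-box access to $Z$, which Proposition 4 shows to be essential. It also uses the rotational invariance of a linear teacher with Gaussian data. It would be interesting to know how long Eq. (7) persists at finite $M$, since conjugate gradients in exact arithmetic reach zero error after $M$ steps.

## Appendix A: Cavity Derivations

### 1. Conventions and Standard Facts

Constants $c,C$ may change from line to line and never depend on $M$. We write $\|P\|_\rho^2=\int P^2d\rho$ and choose $b$ so that $[0,b]$ contains the supports of $\mu$ and $\rho$. We use four standard facts.

**(F1)** The operator norms of $X$ and of each factor of $W$ have bounded moments of all orders. For a square factor, the norm is at most $3$ with probability tending to one. Also, $\mathrm E\operatorname{Tr}K^j/M\to\mu_j$ [14].

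**(F2)** Let $\Phi$ be a fixed product of these matrices and their transposes. Let $\xi,\xi'$ each be $\beta/\sqrt M$, $\varepsilon/\sqrt M$, or a deterministic unit vector. Then $\xi^T\Phi\xi'$ has variance $O(1/M)$. Indeed, by (F1), its gradient with respect to the underlying standard Gaussians has mean squared norm $O(1/M)$, and the Gaussian Poincaré inequality applies.

**(F3)** For $\gamma>-1$, $x_0>0$, large $t$, and $\deg P\le t$,
$$\sup_{[0,t^{-2}]}P^2\le Ct^{2\gamma+2}\int_0^{x_0}P^2x^\gamma dx,\qquad \min_{P(0)=1}\int_0^{x_0}P^2x^\gamma dx\asymp t^{-2\gamma-2}.$$
These follow by expanding in orthonormal Jacobi polynomials. The one of degree $k$ is $\asymp k^{\gamma+1/2}$ in size at zero, and is $O(k^{\gamma+1/2})$ on $[0,k^{-2}]$ [15, Eqs. (4.1.1), (4.3.3) and Theorem 7.32.2].

**(F4)** A function analytic on a complex neighborhood of a compact subset of $\mathbb R$ has uniform polynomial approximations on that set with error $O(e^{-ct})$. The neighborhood may be disconnected [16]. If a function is analytic and bounded by $B$ inside the Bernstein ellipse of $[0,b]$ with parameter $\varrho>1$, the error on $[0,b]$ is at most $2B\varrho^{-t}/(\varrho-1)$ [17, Theorem 8.2].

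### 2. Cavity Expansion

Define
$$v_0=\frac{\beta}{\sqrt{N_f}},\qquad v_i=\frac{WZ^TK^{i-1}y}{\sqrt{N_f}}\quad(i\ge1).$$
For $S=\sum_{j\le t}s_jx^j$, put $r_i=\sum_{j\ge i}s_j\mu_{j-i}$. The map $s\mapsto r$ is triangular with unit diagonal, so it is a bijection. Note that $r_0=\int S\,d\mu$.

**Lemma 5.** *The measure $\rho$ exists and satisfies Eq. (3). For every polynomial $S$ of degree at most $t$,*
$$\sigma^2r_0^2+\Big\|\sum_{i=0}^tr_iv_i\Big\|^2\longrightarrow\int S^2\,d\rho\quad\text{in mean square.}\tag{A1}$$

*Proof.* Add an independent data point $(\mathbf x_0,y_0)$ with index $0$, and mark the enlarged kernel and labels with a tilde. Let $k=ZW^T\mathbf x_0$. The Schur complement formula gives, as power series in $z$,
$$[(I-z\tilde K)^{-1}\tilde y]_0=[(I-z\tilde K)^{-1}]_{00}\,\big(y_0+z\,k^T(I-zK)^{-1}y\big).$$
The last factor is $\sum_iz^i\ell_i$, where
$$\ell_0=\sqrt{N_f}\,\mathbf x_0\cdot v_0+\varepsilon_0,\qquad \ell_i=\sqrt{N_f}\,\mathbf x_0\cdot v_i\quad(i\ge1).$$
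Comparing coefficients yields the exact identity
$$(\tilde K^j\tilde y)_0=\sum_{i=0}^j(\tilde K^{j-i})_{00}\,\ell_i .$$

By exchangeability, (F1), and (F2), $(\tilde K^j)_{00}\to\mu_j$ in every $L^p$. Since $\sqrt{N_f}\,\mathbf x_0$ is a standard Gaussian vector independent of the $v_i$, the $\ell_i$ are bounded in every $L^p$. Hence
$$(S(\tilde K)\tilde y)_0=\sum_ir_i\ell_i+o_{L^2}(1).\tag{A2}$$

We have $\mathrm E\,\ell_0^2=1+\sigma^2$. For $i\ge1$,
$$\mathrm E\,\ell_0\ell_i=\mathrm E\,v_0\cdot v_i=\frac{\mathrm E\operatorname{Tr}K^i}{N_f}\to\frac{\mu_i}{\alpha_f}.$$
Take $S=x^j$ in Eq. (A2), multiply by $y_0=\ell_0$, and use exchangeability. This gives
$$\rho_j=(1+\sigma^2)\mu_j+\frac1{\alpha_f}\sum_{i=1}^j\mu_i\mu_{j-i}.$$
The same limit holds with $M$ points in place of $M+1$. These numbers are limits of moments of positive measures on $[0,\infty)$ and grow at most exponentially. They therefore define a compactly supported measure $\rho$. Summing them against $(-1/\lambda)^j$ gives Eq. (3).

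Finally, square Eq. (A2) and take expectations. By exchangeability, the left side is $\mathrm E\|S(\tilde K)\tilde y\|^2/(M+1)$, which tends to $\int S^2d\rho$. The right side is the expectation of the left side of Eq. (A1), up to $o(1)$. The variance of that quantity vanishes by (F2). ∎

When $r_0=1$, the left side of Eq. (A1) is the test error of $\hat w=-\sum_{i\ge1}r_iZ^TK^{i-1}y$. The gradient at zero gives $Z^Ty$, and each further gradient gives one multiplication by $Z^TZ$. This proves Theorem 1(ii).

### 3. Reduction of Adaptive Algorithms

Let $U\in O(M)$ and $V\in O(N_p)$ be independent Haar matrices. The rotated instance $(UX,WV^T,\beta,U\varepsilon)$ has the same law as the original one. Its feature matrix is $UZV^T$ and its labels are $Uy$. An output $\hat w$ on this instance has test error $\mathcal E(V^T\hat w)$. It therefore suffices to analyze algorithms run on the rotated instance.

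**Lemma 6.** *On an enlarged probability space, there are independent standard Gaussian vectors $g_i\in\mathbb R^M$ and $h_i\in\mathbb R^{N_p}$, $1\le i\le T+1$, independent of $(X,W,\beta,\varepsilon)$, such that*
$$V^T\hat w\in\operatorname{span}\{Z^TK^jy:0\le j<t\}+\mathcal R,$$
*where*
$$\mathcal R=\operatorname{span}\{(Z^TZ)^jh_i,\ (Z^TZ)^jZ^Tg_i:\ 0\le j\le T,\ 1\le i\le T+1\}.$$

*Proof.* Condition on the original instance and the seed. We expose $U$ and $V$ gradually, on subspaces $\mathcal A\subset\mathbb R^M$ and $\mathcal B\subset\mathbb R^{N_p}$. We start with $\mathcal A=\operatorname{span}\{y\}$ and $\mathcal B=\{0\}$, and maintain two properties:

- The exposed data determine the algorithm's history.
- Given the exposed data, $U$ and $V$ are independent and uniform among the orthogonal maps extending $U|_{\mathcal A}$ and $V|_{\mathcal B}$.

Suppose that query $i$ is a forward query $w$. Let $w_\perp$ be its component orthogonal to $V\mathcal B$. If $w_\perp\ne0$, then $V^Tw_\perp$ has a uniform direction in $\mathcal B^\perp$. Give this direction an independent chi-distributed length, and add an independent standard Gaussian vector in $\mathcal B$. The result $h_i$ is standard Gaussian conditionally on the instance and on everything exposed earlier.

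Expose $h_i$ and add it to $\mathcal B$. Now $V^Tw$ is known and lies in $\mathcal B$. The answer to the query is $U(ZV^Tw)$. Expose it, and add $ZV^Tw$ to $\mathcal A$. Each step reveals the action of a Haar matrix or its inverse on one known vector, so both properties are preserved.

A backward query is treated in the same way, with the two spaces exchanged and $g_i$ in place of $h_i$. The output is treated as the first half of a forward query. Any $g_i$ or $h_i$ not produced by this procedure is drawn independently. Each vector is conditionally standard Gaussian when it is drawn, which proves the claimed independence.

It remains to track the subspaces. By induction, after $n$ backward queries, $\mathcal A$ lies in the span of the $K^jy$ with $j\le n$ and of vectors generated from the $g_i,h_i$. Likewise, $\mathcal B$ lies in the span of the $Z^TK^jy$ with $j<n$ and of such vectors. Each query applies $Z$ or $Z^T$ once, so the generated vectors on the side of $\mathcal B$ lie in $\mathcal R$. ∎

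### 4. Proof of the Lower Bound

Let $\Pi$ be the orthogonal projector onto $W\mathcal R$. It has rank at most $2(T+1)^2$ and is independent of $(\beta,\varepsilon)$.

Each $v_i$ has the form $\Phi_i\xi/\sqrt{N_f}$. Here $\xi$ is the standard Gaussian vector generating $(\beta,\varepsilon)$, and $\Phi_i$ depends only on $X$ and $W$. By (F1),
$$\mathrm E\|\Pi v_i\|^2\le\frac{2(T+1)^2\,\mathrm E\|\Phi_i\|^2}{N_f}\to0 .$$
By Lemma 6,
$$\mathcal E(V^T\hat w)\ge\sigma^2+\min_{r:\,r_0=1}\Big\|\sum_{i=0}^tr_i(I-\Pi)v_i\Big\|^2.\tag{A3}$$

The Gram matrix of the vectors $(I-\Pi)v_i$ converges in probability to the same matrix $\Gamma$ as that of the $v_i$. By Lemma 5,
$$\sigma^2r_0^2+r^T\Gamma r=\int S^2d\rho .$$
The measure $\rho$ has infinite support (Appendix B), so the block of $\Gamma$ with indices $i\ge1$ is positive definite. The minimum in Eq. (A3) is a Schur complement, and is therefore continuous at $\Gamma$. The right side of Eq. (A3) thus converges in probability to $e_t$. This proves Theorem 1(i). ∎

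## Appendix B: Spectral Densities

### 1. Random Linear Features

Put $m=1-\chi=\int x(x+\lambda)^{-1}d\mu$. Equation (1) becomes
$$(1-m)(\alpha_f-m)(\alpha_p-m)=\alpha_f\alpha_p\lambda m.\tag{B1}$$
The roots of this cubic are bounded for bounded $\lambda$. By Stieltjes inversion and Eq. (3), both $x\,d\mu$ and $x\,d\rho$ have bounded densities.

**The origin.** As $\lambda$ decreases from $\infty$ to $0$, $m$ increases continuously from $0$. By Eq. (B1), it cannot cross $c_1$ and must tend to $c_1$. Hence
$$\mu(\{0\})=1-c_1,\qquad \rho(\{0\})=(1-c_1)\Big(\sigma^2+1-\frac{c_1}{\alpha_f}\Big).\tag{B2}$$

If $c_1<c_2$, then $m$ is analytic and real near $\lambda=0$, so the continuous spectrum is bounded away from zero. If $c_1=c_2<c_3$, then $m$ has a convergent expansion $m=c_1-C\sqrt\lambda+O(\lambda)$ in powers of $\sqrt\lambda$, with $C>0$. The density of $\mu$ is then $\asymp x^{-1/2}$ near zero.

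**The density ratio.** The function $(\eta-1)(\eta-\alpha_f)(\eta-\alpha_p)/\eta$ increases from $0$ to $\infty$ on $[c_3,\infty)$. Its derivative is positive for $\eta>c_3$, and also at $c_3$ when $c_2<c_3$. Thus $h$ is positive and real-analytic on $(0,\infty)$. It is analytic at zero, with $h'(0)>0$, when $c_2<c_3$.

At a point $x>0$ where $\mu$ has positive density, the three roots of Eq. (B1) at $\lambda=-x$ are $m$, $\bar m$, and $\eta(x)$. They sum to $1+\alpha_f+\alpha_p$, so
$$2\operatorname{Re}\chi=1-\alpha_f-\alpha_p+\eta .$$
The imaginary part of Eq. (3) is therefore
$$\operatorname{Im}\chi\,\Big(\sigma^2+1-\frac1{\alpha_f}+\frac{2\operatorname{Re}\chi}{\alpha_f}\Big)=h(x)\operatorname{Im}\chi .$$
This proves that $d\rho=h\,d\mu$ on $x>0$. In particular, $\rho$ has infinite support.

**The limit $e_\infty$.** Rescaling $S$ in Eq. (4) gives
$$\frac1{e_t}=\sup_{0\ne P,\ \deg P\le t}\frac{(\int P\,d\mu)^2}{\|P\|_\rho^2}.\tag{B3}$$
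Polynomials are dense in $L^2(\rho)$. By the Riesz representation theorem, the limit of Eq. (B3) is finite exactly when $\phi=d\mu/d\rho$ exists and lies in $L^2(\rho)$. In that case it equals $\|\phi\|_\rho^2$, and
$$\frac1{e_\infty}-\frac1{e_t}=\min_{\deg P\le t}\|\phi-P\|_\rho^2.\tag{B4}$$
Together with Eq. (B2), this proves Eq. (6).

### 2. Square Model

Put $a=1/(D+1)\le1/3$. By Eq. (3), $\rho=\sigma^2\mu+\rho^0$, where $\rho^0$ is the noiseless measure and has transform $\chi^2$.

Equation (2) gives $\chi(0^+)=0$ and $\chi(1-\chi)^{-a}=\lambda^a$. Hence $\chi=\lambda^a+O(\lambda^{2a})$ is an analytic function of $\lambda^a$ near zero. This representation extends to a disc slit along the negative axis. By Stieltjes inversion, neither $\mu$ nor $\rho^0$ has an atom at zero, and on some interval $(0,x_0)$,
$$\frac{d\mu}{dx}=\frac{\sin\pi a}{\pi}x^{a-1}\big(1+O(x^a)\big),\qquad \frac{d\rho^0}{dx}=\frac{\sin2\pi a}{\pi}x^{2a-1}\big(1+O(x^a)\big).\tag{B5}$$
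In particular, $\rho$ has infinite support.

To control the rest of the spectrum, note that for every polynomial $P$,
$$\|P(K)XW\|_F^2\le\|W\|^2\,\|P(K)X\|_F^2 .$$
Divide by $M$ and take limits using (F1). This gives $\int xP^2d\mu\le9^{D-1}\int P^2d\rho^0$. By uniform approximation, we obtain the inequality of measures
$$x\,d\mu\le9^{D-1}\,d\rho^0.\tag{B6}$$

## Appendix C: Convergence Rates

### 1. Proof of Theorem 2

Away from the triple point, there are three cases.

**Case $c_1<c_2$.** The continuous spectrum lies in an interval $[b_-,b]$ with $b_->0$, on which $1/h$ is analytic. Suppose that $\mu$ has no atom at zero, or that both measures have one. Then $\phi$ extends analytically to a neighborhood of $\{0\}\cup[b_-,b]$, and Eq. (B4) with (F4) gives geometric convergence.

Otherwise, only $\mu$ has an atom. Taking $P=(1-x/b)^t$ in Eq. (B3) then shows that $e_t$ tends to zero geometrically.

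**Case $c_1=c_2<1$.** Here $\alpha_f=\alpha_p=\alpha<1$. The function $1/h$ is analytic on $[0,b]$, and $h(0)=\sigma^2+(1-\alpha)/\alpha$. The continuous part of $\rho$ has density $\asymp x^{-1/2}$ near zero and at most $Cx^{-1/2}$ throughout. By (F3),
$$\Lambda_t:=\min_{\deg P\le t,\ P(0)=1}\int_{x>0}P^2d\rho\asymp\frac1t .$$

If $\sigma>0$, Eq. (B2) gives
$$\phi=\frac1h+\Delta\mathbf 1_{\{0\}},\qquad \Delta=\frac1{\sigma^2}-\frac1{h(0)}>0 .$$
The first term can be approximated geometrically. The squared distance from $\mathbf 1_{\{0\}}$ to the polynomials of degree at most $t$ is
$$\min_u\big[\rho(\{0\})(1-u)^2+u^2\Lambda_t\big]=\Big(\frac1{\rho(\{0\})}+\frac1{\Lambda_t}\Big)^{-1}\asymp\frac1t .$$
Equation (B4) and the triangle inequality give $e_t-e_\infty\asymp1/t$.

If $\sigma=0$, then $\rho$ has no atom, and
$$\int P\,d\mu=(1-\alpha)P(0)+\int \frac Ph\,d\rho .$$
The last term is at most $C\|P\|_\rho$ in size. Equation (B3) gives $e_t^{-1/2}=(1-\alpha)\Lambda_t^{-1/2}+O(1)$, so $e_t\asymp1/t$.

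**Case $c_1=c_2=1<c_3$.** There are no atoms, and $h$ is analytic on $[0,b]$. It is positive there unless $\sigma=0$ and $\alpha_p=c_3$. When it is positive, Eq. (B4) and (F4) give geometric convergence.

The exception is case (b), where $h\asymp x$. The densities of $\mu$ and $\rho$ are then $\asymp x^{-1/2}$ and $\asymp x^{1/2}$ near zero, with matching upper bounds throughout. Split the integral at $t^{-2}$, using Cauchy–Schwarz above this point and (F3) below it:
$$\Big|\int P\,d\mu\Big|\le\Big(\int_{x>t^{-2}}\frac{d\mu}h\Big)^{1/2}\|P\|_\rho+Ct^{-1}\cdot t^{3/2}\|P\|_\rho\le C\sqrt t\,\|P\|_\rho .$$
Thus $e_t\ge c/t$.

For the converse, let $k$ be the largest odd integer not exceeding $t$. Define
$$Q(x)=\frac{\sin k\theta}{k\sin\theta},\qquad x=b\sin^2\theta .$$
This is a polynomial in $x$ of degree $(k-1)/2$. It satisfies $Q^2\le\min\{1,b/(k^2x)\}$ on $[0,b]$ and $Q\ge1/2$ on $[0,c/k^2]$. Hence $\int Q^2d\mu\ge c/k$ and $\int Q^4d\rho\le C/k^3$. Taking $P=Q^2$ in Eq. (B3) gives $e_t\le C/t$. ∎

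### 2. Proof of Theorem 3

Put
$$A=\frac{\sin^2\pi a}{\pi\sin2\pi a}=\frac{\tan\pi a}{2\pi}.$$
We show that $1/e_t=(A+o(1))\log(1/\delta)$. All constants below depend only on $D$.

**Lower bound on the error.** Let $\deg P\le t$. By Eqs. (B5) and (B6),
$$\int_{x>\delta}\frac{d\mu}{d\rho^0}\,d\mu=A\log(1/\delta)+O(1).$$
Since $\rho^0\le\rho$, Cauchy–Schwarz gives
$$\Big|\int_{x>\delta}P\,d\mu\Big|\le\big(A\log(1/\delta)+O(1)\big)^{1/2}\|P\|_\rho .$$

The remaining interval has mass $\mu([0,\delta])\le C\delta^a$. If $\delta=t^{-2}$, then (F3) with $\gamma=2a-1$ gives
$$\Big|\int_{[0,\delta]}P\,d\mu\Big|\le C\delta^a\,t^{2a}\|P\|_\rho=C\|P\|_\rho .$$
Otherwise, $\delta^a=\sigma^2>0$. Cauchy–Schwarz and $\sigma^2\mu\le\rho$ then give
$$\Big|\int_{[0,\delta]}P\,d\mu\Big|\le C\delta^{a/2}\sigma^{-1}\|P\|_\rho=C\|P\|_\rho .$$
In both cases, Eq. (B3) yields
$$e_t^{-1/2}\le\big(A\log(1/\delta)\big)^{1/2}+O(1).$$

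**Upper bound on the error.** Put $\delta'=\delta\log^4(1/\delta)$ and $\psi(x)=(x+\delta')^{-a}$. By Eq. (B5),
$$\int\psi\,d\mu=\frac{\sin\pi a}\pi\log\frac1{\delta'}+O(1),\qquad \int\psi^2d\rho^0=\frac{\sin2\pi a}\pi\log\frac1{\delta'}+O(1).$$
The noise contributes $\sigma^2\int\psi^2d\mu\le C\sigma^2\delta'^{-a}\le C$.

The Bernstein ellipse of $[0,b]$ with $\varrho=1+\sqrt{\delta'/b}$ lies in the half-plane $\operatorname{Re}x\ge-\delta'/4$. There $\psi$ is analytic and bounded by $C\delta'^{-a}$. By (F4), some polynomial $P$ of degree at most $t$ satisfies
$$\sup_{[0,b]}|P-\psi|\le C\delta'^{-a-1/2}e^{-ct\sqrt{\delta'}}.$$
This tends to zero, because $t\sqrt{\delta'}\ge\log^2(1/\delta)$. Inserting $P$ into Eq. (B3) gives
$$\frac1{e_t}\ge(A+o(1))\log\frac1{\delta'}=(A+o(1))\log\frac1\delta .$$
The two bounds prove the theorem. ∎

### 3. Procedures at the Noiseless Triple Point

Conjugate gradients on the normal equations minimize $\|R(K)y\|^2/M$ over polynomials with $\deg R\le t$ and $R(0)=1$. By (F2), this minimum converges in probability to the corresponding minimum of $\int R^2d\rho$. The density of $\rho$ is $\asymp x^{-1/3}$ near zero and at most $Cx^{-1/3}$ throughout. By (F3), the limiting training error is therefore $\asymp t^{-4/3}$.

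*Proof of Proposition 4.* Both $X^TX$ and $WW^T$ have the limiting spectrum
$$d\nu=\frac1{2\pi}\sqrt{\frac{4-x}{x}}\,dx\quad\text{on }[0,4].$$
Its orthonormal polynomials are $p_k(x)=(-1)^kU_{2k}(\sqrt x/2)$, where $U_n$ is the Chebyshev polynomial of the second kind. They satisfy $p_k(0)=1$.

Put $R=(t+1)^{-1}\sum_{k=0}^tp_k$ and write $1-R=xP(x)$, so that $\deg P\le t-1$. Orthonormality gives
$$\int(1-R)\,d\nu=\int(1-R)^2d\nu=q,\qquad q=\frac t{t+1}.$$

The algorithm computes
$$\hat\beta=P(X^TX)X^Ty,\qquad \hat w=W^TP(WW^T)\hat\beta ,$$
applying each matrix at most $t$ times. Since $\hat\beta=(I-R(X^TX))\beta$, both $\mathrm E\,\beta\cdot\hat\beta/M$ and $\mathrm E\|\hat\beta\|^2/M$ tend to $q$. The first stage therefore has limiting error $1-q=1/(t+1)$.

Next, $W\hat w=(I-R(WW^T))\hat\beta$. The matrix $WW^T$ is independent of $(\beta,\hat\beta)$ and rotationally invariant, so the expectation of any polynomial in it is a multiple of the identity. Hence both $\mathrm E\,\beta\cdot W\hat w/M$ and $\mathrm E\|W\hat w\|^2/M$ tend to $q^2$. The limiting expected test error is
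$$1-q^2=\frac{2t+1}{(t+1)^2}.\qquad∎$$
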